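# Limits to the efficiency of Bayesian two-step estimation in differential equation models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-step methods estimate the parameter of a system of ordinary differential equations (ODEs) without solving it: an explicit criterion carries a posterior for the regression function to the parameter. Bhaumik and Ghosal showed that this gives the rate $n^{-1/2}$. We ask whether a better explicit criterion can also give the efficient variance. We assume a correctly specified model, Gaussian errors, an unknown initial value and a smooth criterion that does not change with $n$. For the Lotka–Volterra equations, at every nonconstant positive solution, no criterion built from finitely many definite integrals of elementary expressions is efficient. The original criterion stays bounded away from efficiency over all weight functions. Allowing indefinite integrals restores efficiency along nonconstant solutions of identifiable scalar and planar autonomous systems with elementary right-hand side. It does not do so for a periodically forced quadratic oscillator with nonzero coefficients, outside a countable set of initial values. The loss can be large. If a van der Pol limit cycle is observed over a window of length $T$, then for every weight function the asymptotic variance for the period is at least a constant times $T^2$ times the efficient one.

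## 1. Introduction

Consider noisy observations of a curve $f:[0,1]\to\mathbb R^d$ that obeys

$$f'(t)=F(t,f(t),\theta),\qquad f(0)=\xi, \tag{1.1}$$

where $F$ is known and $\theta\in\mathbb R^p$ is to be estimated. A standard example is the Lotka–Volterra system

$$f_1'=\theta_1f_1-\theta_2f_1f_2,\qquad f_2'=-\theta_3f_2+\theta_4f_1f_2. \tag{1.2}$$

Another is the oscillator with a quadratic restoring force, driven at a known frequency $\omega\neq0$:

$$f_1'=f_2,\qquad f_2'=-\theta_1f_1+\theta_2f_1^2+\theta_3\cos\omega t. \tag{1.3}$$

In both, each evaluation of the likelihood calls for a numerical solution of the system.

Varah (1982) avoided this cost by fitting a spline and matching its derivative with $F$. Brunel (2008) and Gugushvili and Klaassen (2012) proved $\sqrt n$-consistency for a weighted version of the method. Brunel, Clairon and d'Alché-Buc (2014) used orthogonality conditions instead and studied how to weight them. Dattner and Klaassen (2015) matched integrals in place of derivatives. Bhaumik and Ghosal (2015) put a B-spline prior on $f$ and induced a posterior on $\theta$ through

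$$\psi_w(f)=\arg\min_\eta\int_0^1|f'(t)-F(t,f(t),\eta)|^2w(t)\,dt. \tag{1.4}$$

They obtained a Bernstein–von Mises theorem with rate $n^{-1/2}$.

The variance in that theorem is in general not the efficient one, as Bhaumik and Ghosal (2017a) pointed out. They obtained efficiency by projecting on Runge–Kutta solutions. The efficient methods of Xue, Miao and Wu (2010) and Dattner and Gugushvili (2018) also use numerical solutions, while Qi and Zhao (2010) approximate the solution in spline spaces of growing dimension. These results leave open whether a better weight in (1.4), or a different explicit formula, would be enough. We know of no earlier result that excludes efficiency for such a class of criteria. The lower bounds of Schötz and Siebel (2024) concern rates for a nonparametric $F$. Kobayashi and Wynn (2013) study efficient estimating equations of low degree in algebraic statistical models.

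In this paper we show that the answer depends on whether the sensitivity equations of (1.1) can be solved in closed form. For correctly specified models with Gaussian errors and unknown $\xi$, and for smooth criteria not depending on $n$, we prove the following.

1. For (1.2), no criterion made of definite integrals of elementary expressions is efficient at any nonconstant positive solution. This remains true if the criterion is designed with knowledge of the true parameter.
2. Nested integrals give efficiency along nonconstant solutions of identifiable scalar and planar autonomous systems with elementary $F$.
3. For (1.3) with nonzero coefficients, even nested integrals fail, for all but countably many initial values.
4. Let a planar polynomial system without invariant algebraic curves be observed on a hyperbolic limit cycle for a time $T$, and let the period have nonzero gradient in $\theta$. Then derivative matching with fixed elementary state weights and slowly varying time weights loses a factor of order at least $T^2$ in variance.

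The link is that a closed-form criterion has a closed-form influence function, while the efficient influence function solves the sensitivity equations. The main work is to determine which solutions of those equations have a closed form in terms of the true curve. Linearized equations have long been used as obstructions to integrability in mechanics (Morales-Ruiz and Ramis, 2001). The closest algebraic result is that of Nishioka (1993), who proved irreducibility of the linearization of the first Painlevé equation.

Section 2 sets up the model, the prior and the classes of criteria. Section 3 states the main theorems, and Section 4 treats long observation windows. The van der Pol oscillator is worked out in Section 5. The theorems are proved in Section 6 and the supporting lemmas in Section 7.

## 2. Notations, model assumption and prior specification

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2[0,1]$, and $a\lesssim b$ for inequality up to a constant factor. The transpose of $A$ is $A^\top$.

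Let $F$ be real analytic, put $\gamma=(\theta,\xi)$, and let $f_\gamma$ solve (1.1). The true curve $f_0=f_{\gamma_0}$ is assumed to exist on $[0,1]$. We observe

$$Y_i=f_0(t_i)+\varepsilon_i,\qquad \varepsilon_i\overset{iid}{\sim}N_d(0,\sigma^2I_d),\qquad i=1,\dots,n,$$

with $\sigma$ known. The prior and the design condition are those of Bhaumik and Ghosal (2015). Each coordinate of $f$ is a spline of order $m$ on $k_n$ equal intervals, with design matrix $X_n$. The coefficient vectors are independent $N(0,nk_n^{-1}(X_n^\top X_n)^{-1})$. The empirical distribution function $Q_n$ of the $t_i$ satisfies $\sup_t|Q_n(t)-t|=o(k_n^{-1})$.

Let $B(t)$ and $C(t)$ be the Jacobians of $F$ in the state and in the parameter at $(t,f_0(t),\theta_0)$. A *sensitivity with direction* $\delta\in\mathbb R^p$ is a solution of

$$s'=Bs+C\delta. \tag{2.1}$$

The sensitivities are the linear combinations of the columns of $S=\partial f_\gamma/\partial\gamma|_{\gamma_0}$. We assume the identifiability condition

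$$C(\cdot)\delta\equiv0\quad\text{only if}\quad\delta=0. \tag{2.2}$$

Then $\mathcal I=\int_0^1S^\top S$ is nonsingular. Let $V_*$ be the upper left $p\times p$ block of $\mathcal I^{-1}$. The efficient asymptotic variance for $\theta$, with $\xi$ unknown, is $\sigma^2V_*$.

**Regular maps.** A measurable map $\psi:C^r([0,1],\mathbb R^d)\to\mathbb R^p$, $r\ge1$, is *regular* if

- it is twice continuously Fréchet differentiable near $f_0$;
- $\psi(f_\gamma)=\theta$ for all $\gamma$ near $\gamma_0$;
- its derivative at $f_0$ is $h\mapsto\int_0^1Ah$ for a $p\times d$ matrix $A$ with entries in $L^2$.

We call $A$ the influence function and put $V_\psi=\int_0^1AA^\top$. The posterior of $\theta$ is that of $\psi(f)$.

**Matching maps.** Let $\Phi(t,x,\eta)$ be a $d\times p$ matrix. We take it to be a finite sum of products of an analytic function of $(x,\eta)$ with a $C^1$ function of $t$ that vanishes at $0$ and $1$. Put $\Phi_0(t)=\Phi(t,f_0(t),\theta_0)$, and suppose that $J=\int_0^1\Phi_0^\top C$ is nonsingular. The root near $\theta_0$ of

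$$\int_0^1\Phi(t,f,\eta)^\top\{f'-F(t,f,\eta)\}\,dt=0$$

defines a regular map, which we call a *matching map*. Implicit differentiation and integration by parts give, for $c\in\mathbb R^p$,

$$A^\top c=-(\phi'+B^\top\phi),\qquad \int_0^1C^\top\phi=c,\qquad\text{where }\phi=\Phi_0(J^\top)^{-1}c. \tag{2.3}$$

A *weight* is a nonnegative $w\in C^1[0,1]$, not identically zero, with $w(0)=w(1)=0$. We write $\psi_w$ for the matching map with $\Phi=w\,\partial F/\partial\theta$. Near $f_0$ it equals (1.4) whenever $\theta_0$ is a well-separated interior minimum, as Bhaumik and Ghosal assume.

**Closed-form maps.** An *elementary expression* is built from its variables and arbitrary real constants in finitely many steps. A step is an arithmetic operation, one of $\exp,\log,\sin,\cos,\arctan$, or the extraction of a simple root of a polynomial. Each step is applied only where it is analytic.

Consider a finite list of functions $z_j(t;f,\eta)$, where $\eta\in\mathbb R^l$ and $l\ge p$. Each member is one of the following:

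(i) $t$, a coordinate of $\eta$, or a coordinate of $f^{(i)}(t)$ with $0\le i\le r$;

(ii) an elementary expression in earlier members;

(iii) the integral from $0$ to $t$ of an earlier member.

Let $M(f,\eta)$ be the vector of the integrals $\int_0^1z_j\,dt$, and let $\Psi$ be an arbitrary $C^2$ function with values in $\mathbb R^l$. Suppose that

$$\Psi(\eta,M(f,\eta))=0 \tag{2.4}$$

holds at $(f_0,\eta_0)$, with nonsingular Jacobian in $\eta$. Then (2.4) defines $\eta(f)$ near $f_0$. A regular map is *Liouvillian* if near $f_0$ it consists of the first $p$ coordinates of such an $\eta(f)$. It is *elementary* if this can be done without (iii).

When the formulas involved are elementary expressions, the elementary maps include (1.4) and its versions with matrix-valued or state-dependent weights. They also include changes of coordinates, criteria with higher derivatives, and finite sets of orthogonality conditions. The extra coordinates of $\eta$ allow any fixed number of stages and of tuning constants estimated in the same way. Integral matching is Liouvillian. Procedures whose formula grows with $n$ are not covered.

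## 3. Main results

The first theorem identifies $\sigma^2V_\psi$ as the limiting posterior variance. It adapts the theorems of Bhaumik and Ghosal (2015, 2017b) to a general regular map, under their conditions on $m$ and $k_n$.

**Theorem 1.** *Let $\psi$ be regular, $m>2r+2$ and $n^{1/(2m)}\ll k_n\ll n^{1/(4r+4)}$. Then there are random vectors $\mu_n=\mu_n(Y)$, converging in law to $N(0,\sigma^2V_\psi)$, such that*

$$\big\|\Pi\big(\sqrt n(\psi(f)-\theta_0)\in\cdot\mid Y\big)-N(\mu_n,\sigma^2V_\psi)\big\|_{TV}\to0\quad\text{in probability}.$$

**Remark 1.** By Lemma 1, $V_\psi-V_*$ is nonnegative definite. For a smooth function of $\theta$ with gradient $c\neq0$ at $\theta_0$, credible intervals are asymptotically longer than efficient intervals by the factor $(c^\top V_\psi c/c^\top V_*c)^{1/2}$.

**Theorem 2.** *In the Lotka–Volterra model (1.2), let $\theta_0$ and $\xi_0$ have positive coordinates, and let $\xi_0$ not be the equilibrium. Let $c$ be the gradient of $\theta_3/\theta_1$ at $\theta_0$. Then (2.2) holds, and*

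*(a) $c^\top V_\psi c>c^\top V_*c$ for every elementary map $\psi$;*

*(b) $\inf_w c^\top V_{\psi_w}c>c^\top V_*c$, where the infimum is over all weights, elementary or not.*

**Remark 2.** The theorem has no exceptional parameter values. In particular, it covers $\theta_0=(10,10,10,10)$ and $\xi_0=(1,0.5)$, the values simulated by Bhaumik and Ghosal (2015).

One way past Theorem 2 is to allow operation (iii).

**Theorem 3.** *Let $F$ be an elementary expression and assume (2.2). Suppose either that $d=1$, or that $d=2$, $F$ does not depend on $t$ and $f_0$ is not constant. Then the Liouvillian map $\psi_*$ in (6.1) has $V_{\psi_*}=V_*$.*

The next theorem shows that this fails once a planar system is forced.

**Theorem 4.** *In the model (1.3), fix $\theta_0$ with nonzero coordinates. There is a countable set $\Xi\subset\mathbb R^2$ with the following property. If $\xi_0\notin\Xi$ and the solution exists on $[0,1]$, then (2.2) holds and every Liouvillian map satisfies*

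$$c^\top V_\psi c>c^\top V_*c$$

*for every nonzero linear combination $c$ of the gradients of $\theta_1$ and $\theta_2\theta_3$ at $\theta_0$. The same is true for the autonomous system with $d=3$ obtained by replacing $t$ with a state $f_3$, where $f_3'=1$ and the true $f_3(0)$ is $0$.*

**Remark 3.** Theorem 3 therefore extends neither to all time-dependent planar systems nor to all autonomous systems in dimension three.

**Remark 4.** The strict inequalities in Theorems 2(a) and 4 cannot be made uniform over the whole class. Put $A_*=[I_p\ 0]\,\mathcal I^{-1}S^\top$, and solve $\Phi'+B^\top\Phi=-A_*^\top$ with $\Phi(0)=0$. For each sensitivity,

$$\Phi(1)^\top s(1)=\Big(\int_0^1\Phi^\top C-I_p\Big)\delta .$$

Hence $\Phi(1)=0$ and $J=I_p$. Approximating $\Phi$ in $C^1$ by polynomials that vanish at $0$ and $1$ gives elementary maps with $V_\psi\to V_*$. So $V_*$ can be approached at a given truth, but it is not attained.

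## 4. Extension

We now measure the loss over a long observation window. Let $G(x,\theta)$ be a polynomial vector field on the plane. Observing $x'=G(x,\theta)$ on $[0,T]$ is the model (1.1) with $F=TG$. For each $T$, the variances below are those of the limit $n\to\infty$. We make three assumptions.

(G1) The system $x'=G(x,\theta_0)$ has a nonconstant periodic solution $\chi$, and $f_0(t)=\chi(Tt)$. The cycle is hyperbolic: the integral of $\operatorname{div}G$ over one period is nonzero.

(G2) Condition (2.2) holds, and the period $\varpi(\theta)$ of the cycle has gradient $c\ne0$ at $\theta_0$.

(G3) The field $G(\cdot,\theta_0)$ has no invariant algebraic curve in $\mathbb C^2$.

**Theorem 5.** *Assume (G1)–(G3). Let $Q(x)$ be a $2\times L$ matrix of elementary expressions defined on all of $\mathbb R^2$, whose columns are linearly independent as functions. There are $\epsilon,\kappa>0$ such that, for all $T\ge\varpi(\theta_0)$,*

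$$c^\top V_*c\le\kappa^{-1}T^{-2}\qquad\text{and}\qquad c^\top V_\psi c\ge\kappa .$$

*The second bound holds for every matching map with $\Phi(t,x,\theta_0)=Q(x)W(t)$, where $W$ is a $C^1$ matrix function vanishing at $0$ and $1$ and*

$$\|W'b\|\le\epsilon T\|Wb\|\quad\text{for all }b\in\mathbb R^p. \tag{4.1}$$

**Remark 5.** The matrix $W$ may depend on $T$ and on the truth. Condition (4.1) holds for $\psi_w$ with any fixed $w$ once $T$ is large. It also holds when the entries of $W$ are combinations of $\sin(j\pi t)$, $j\le\epsilon T/\pi$. Sine test functions are used by Brunel, Clairon and d'Alché-Buc (2014).

**Remark 6.** Theorem 3 applies under (G1) and (G2). The map (6.1) thus reduces the variance by a factor of order at least $T^2$ relative to all the maps in Theorem 5.

## 5. Example

The van der Pol system

$$G(x,\theta)=\big(x_2,\ \theta_1(1-x_1^2)x_2-\theta_2x_1\big)^\top,\qquad\theta_1,\theta_2>0,$$

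has a limit cycle. We check the assumptions of Section 4.

For hyperbolicity we use the Dulac function of Cherkas (1997). Put $E=\theta_2(x_1^2-1)+x_2^2$. Along solutions,

$$E'-2E\operatorname{div}G=2\theta_1\theta_2(1-x_1^2)^2 .$$

So $E\exp(-2\int\operatorname{div}G)$ is nondecreasing and nonconstant along the cycle. It cannot be periodic, which gives (G1).

Odani (1995) proved that $x_1'=x_2$, $x_2'=-a(x_1)x_2-b(x_1)$ has no invariant algebraic curve if the polynomials $a,b$ are nonzero, $\deg a\ge\deg b$ and $b/a$ is not constant. This gives (G3). It also gives (2.2), since a failure of (2.2) would place the cycle on an algebraic curve. Finally, rescaling time gives $\varpi(\lambda\theta_1,\lambda^2\theta_2)=\varpi(\theta)/\lambda$, so $c\neq0$.

For the criterion (1.4) in this model, the restriction (4.1) can be dropped.

**Corollary 1.** *For the van der Pol system observed on its limit cycle, there is $\kappa>0$ such that*

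$$\inf_w\frac{c^\top V_{\psi_w}c}{c^\top V_*c}\ge\kappa T^2\qquad\text{for all }T\ge\varpi(\theta_0).$$

Whatever the weight, the ratio of the length of the credible interval for the period to the efficient length grows at least in proportion to the number of cycles observed.

## 6. Proofs

Let $\mathcal M$ be the field of functions meromorphic on some complex neighborhood of $[0,1]$, and let $K\subset\mathcal M$ be a differential subfield containing $\mathbb C$. A function is *elementary over $K$* if it lies in a finite tower of extensions of $K$ inside $\mathcal M$ of the following kind. Each step adjoins an element $\vartheta$ that is algebraic, or satisfies $\vartheta'=a'/a$ or $\vartheta'/\vartheta=a'$ with $a$ in the preceding field. It is *Liouvillian over $K$* if the steps $\vartheta'=a$ and $\vartheta'/\vartheta=a$ are allowed as well. Both classes are differential fields. Put $K_0=\mathbb C(t,f_0,f_0',\dots)$.

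**Proof of Theorem 1.** Write $k=k_n$, and let $\|\cdot\|_n$ be the empirical $L^2$ norm. Splines satisfy $\|h'\|\lesssim k\|h\|$ and $\|h\|_{C^r}\lesssim k^{r+1/2}\|h\|$. Integration by parts and the design condition then give $\|h\|_n=(1+o(1))\|h\|$ uniformly over splines.

Let $(e_i)$ be a $\|\cdot\|_n$-orthonormal basis of the $\mathbb R^d$-valued splines, and let $P_n$ be the empirical projection. With $c_n=1+\sigma^2k/n$, a posterior draw is

$$f=c_n^{-1}\Big(P_nf_0+\frac{\sigma}{\sqrt n}\sum_i\zeta_ie_i\Big)+\frac{\sigma}{\sqrt{nc_n}}\sum_iZ_ie_i .$$

Here $\zeta$ and $Z$ are independent standard normal vectors, and $\zeta$ is a function of $Y$.

There is a spline within $O(k^{j-m})$ of $f_0$ in $C^j$ for all $j\le r$ (de Boor, 1978, Chapter XII). It follows that

$$\|c_n^{-1}P_nf_0-f_0\|=o(n^{-1/2}),\qquad\|f-f_0\|_{C^r}=O_P(k^{r+1}n^{-1/2}).$$

Let $L_n$ be the matrix with columns $\int Ae_i$. Since the splines become dense in $L^2$, we have $L_nL_n^\top\to V_\psi$. This limit is nonsingular by Lemma 1. Put $\mu_n=\sigma L_n\zeta$ and $U=L_nZ$, and write $Z=L_n^\top(L_nL_n^\top)^{-1}U+Z^\perp$, with $Z^\perp$ independent of $U$.

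Then $f=\tilde f+n^{-1/2}h_U$, where $\tilde f$ depends only on $(\zeta,Z^\perp)$ and obeys the same $C^r$ bound as $f$. The spline $h_u$ is linear in $u$, with $\|h_u\|_{C^r}\lesssim k^{r+1/2}|u|$ and $\int Ah_u=\sigma c_n^{-1/2}u$. Define

$$T_n(u)=\sqrt n\{\psi(\tilde f+n^{-1/2}h_u)-\theta_0\}-\mu_n .$$

By Taylor's theorem, $T_n(u)-\sigma u$ and its Jacobian are $O_P(k^{2r+2}n^{-1/2})+o_P(1)=o_P(1)$, uniformly on each ball. So $T_n$ is injective on the ball with probability tending to one. By the change of variables formula, the law of $T_n(U)$ given $(Y,Z^\perp)$ converges in total variation to $N(0,\sigma^2V_\psi)$, in probability. Averaging over $Z^\perp$ completes the proof. ∎

**Proof of Theorem 2.** We drop the subscript $0$ from $f_0$ and $\theta_0$. For $b\in\mathbb R^4$,

$$Cb=\big(f_1(b_1-b_2f_2),\ f_2(b_4f_1-b_3)\big)^\top .$$

Both $f_1$ and $f_2$ are nonconstant, so (2.2) holds. Let $s=s_c$ be the sensitivity in Lemma 1. Its direction $\delta=V_*c$ has $c^\top\delta>0$. By Lemma 3, $s$ is not elementary over $K_0$.

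(a) If equality held, Lemma 1 would give $s=A^\top c$, which is elementary by Lemma 2. This is a contradiction.

(b) Suppose that $c^\top V_{\psi_{w_j}}c\to c^\top V_*c$. In (2.3) we have $\phi_j=w_jCb_j$ with $b_j\ne0$. By Lemma 1, $\phi_j'+B^\top\phi_j\to-s$ in $L^2$. Since $\phi_j(0)=0$, the $\phi_j$ converge uniformly to an analytic solution $\phi$ of $\phi'+B^\top\phi=-s$.

Along a subsequence, $b_j/|b_j|$ tends to a unit vector $b$. Put $g=Cb\not\equiv0$. Then $\det(g,\phi)\equiv0$, so $\phi=wg$ for some $w\in\mathcal M$. Substitution in (2.1) gives

$$\phi''+(B^\top-B)\phi'+\big((B^\top)'-BB^\top\big)\phi=-C\delta .$$

Let $K=\mathbb C(f_1,f_2)$. Taking the determinant with $g$ removes $w''$ and shows that $\alpha w'\in K+Kw$, where

$$\alpha=2\det(g,g')-(\theta_2f_1+\theta_4f_2)|g|^2 .$$

We claim that $\alpha\not\equiv0$. By (1.2), $\alpha$ is a polynomial in $f_1,f_2$, which are algebraically independent by Lemma 3. Suppose it is the zero polynomial. Setting $f_2=0$ gives $b_1=0$, and setting $f_1=0$ gives $b_3=0$. Then $g$ has constant direction, so $\det(g,g')=0$ and hence $g=0$. This proves the claim.

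Thus $w'$, and with it both entries of $s$, lie in $K+Kw$. By Lemma 3(ii), $\log f_1\in K+Kw$. Since $\log f_1\notin K$, we obtain $w\in K(\log f_1)$. Then $s$ is elementary, a contradiction. ∎

**Proof of Theorem 3.** We take one Gauss–Newton step and evaluate it by the quadrature formula of Diliberto (1950). Let $\bar\theta=\psi_w(f)$ with $w(t)=t(1-t)$. Let $\bar F,\bar B,\bar C$ denote $F$ and its two Jacobians at $(t,f(t),\bar\theta)$, and put $\Delta(t)=\exp\int_0^t\operatorname{tr}\bar B$.

If $d=1$, put $U=\Delta$. If $d=2$, then $\bar F$ does not vanish for $f$ near $f_0$. In that case put $\bar F^\perp=(-\bar F_2,\bar F_1)^\top$ and

$$U=\Big[\bar F,\ \ a\bar F+\frac{\Delta\bar F^\perp}{|\bar F|^2}\Big],\qquad a(t)=\int_0^t\frac{\Delta\,\bar F^\top(\bar B+\bar B^\top)\bar F^\perp}{|\bar F|^4}.$$

In both cases $\det U=\Delta$.

At $f=f_0$ we have $U'=BU$. For $d=2$, the first column satisfies this because the system is autonomous. For the second column $u$, the equation for $\Delta$ gives $\det(\bar F,u'-Bu)=0$, and the equation for $a$ gives $\bar F^\top(u'-Bu)=0$.

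Define $(\mathcal Kg)(t)=U(t)\int_0^tU^{-1}g$ and $\bar S=[\mathcal K\bar C,\ U]$, and set

$$\psi_*(f)=\bar\theta+[I_p\ 0]\Big(\int_0^1\bar S^\top\bar S\Big)^{-1}\int_0^1\bar S^\top\mathcal K(f'-\bar F). \tag{6.1}$$

This is a smooth map of the form (2.4), with $\eta=(\psi_*,\bar\theta)$. It satisfies $\psi_*(f_\gamma)=\theta$.

At $f_0$, the matrices $\bar S$ and $S$ differ only by a change of basis in their last $d$ columns. Hence $[I_p\ 0](\int\bar S^\top\bar S)^{-1}\bar S^\top$ equals $A_*=[I_p\ 0]\,\mathcal I^{-1}S^\top$. Let $\dot\theta$ be the derivative of $\bar\theta$ in a direction $h$. The residual $f'-\bar F$ vanishes at $f_0$, so the derivative of $\mathcal K(f'-\bar F)$ is

$$\mathcal K(h'-Bh-C\dot\theta)=h-(\mathcal KC)\dot\theta-UU(0)^{-1}h(0).$$

The derivative of $\psi_*$ is therefore $\dot\theta+\int A_*h-\dot\theta$. Its influence function is $A_*$, and $\int A_*A_*^\top=V_*$. ∎

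**Proof of Theorem 4.** Again we drop the subscript $0$. Put $x=(\theta_2f_1-\theta_1/2)/6$ and $y=x'$. Then

$$x''=6x^2+g,\qquad g=-\frac{\theta_1^2}{24}+\frac{\theta_2\theta_3}{6}\cos\omega t. \tag{6.2}$$

The differential field $\mathbb L_0=\mathbb Q(i,\omega,\theta,t,e^{i\omega t})$ is countable. So the set $\Xi$ of initial values for which $x$ is algebraic over $\mathbb L_0$ is countable. Fix $\xi\notin\Xi$.

Let $\mathbb L$ be a differential field between $\mathbb L_0$ and $\mathcal M$. The transcendence degree of $\mathbb L(x,y)$ over $\mathbb L$ cannot be one. If it were, the ideal of relations between $x$ and $y$ would be generated by a nonconstant polynomial dividing its own derivative, contrary to Lemma 4.

The degree over $\mathbb L_0$ is therefore two. Adjoining one complex constant lowers it by at most one, so it remains two after any finite number of such steps. Hence $x$ and $y$ are algebraically independent over $\mathbb C(t,e^{i\omega t})$. In particular, (2.2) holds.

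Let $s$ be a sensitivity with direction $\delta$ that is Liouvillian over $K_0$. The corresponding variation of $x$ is $z=(\theta_2s_1+\delta_2f_1-\delta_1/2)/6$. By (6.2),

$$z''=12xz+h,\qquad h=-\frac{\theta_1\delta_1}{12}+\frac{\theta_3\delta_2+\theta_2\delta_3}{6}\cos\omega t .$$

Lemmas 6 and 5 give $z=0$, and so $h=0$. Thus $\delta_1=0$ and $\theta_3\delta_2+\theta_2\delta_3=0$, which gives $c^\top\delta=0$. The direction of $s_c$ has $c^\top\delta>0$, so $s_c$ is not Liouvillian. Lemmas 1 and 2 now give the strict inequality.

In the autonomous version, $s_3$ is constant and $z''=12xz+h+s_3g'$. Since $y''=12xy+g'$, the same argument applies to $z-s_3y$. ∎

**Proof of Theorem 5.** Let $\tau=Tt$ and $\varpi=\varpi(\theta_0)$. Let $\tilde B(\tau),\tilde C(\tau)$ be the Jacobians of $G$ along $\chi$, so that $B=T\tilde B$ and $C=T\tilde C$. By hyperbolicity, the $\varpi$-periodic solutions of $dZ/d\tau=-\tilde B^\top Z$ are the multiples of a single $Z$, which we normalize by $Z^\top G(\chi)=1$. This is the phase response curve.

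*Step 1: the efficient variance.* A sensitivity satisfies $d(Z^\top s)/d\tau=Z^\top\tilde C\delta$. Apply this to the derivative of the family of periodic solutions, for which $s(\varpi)-s(0)=-(c^\top\delta)G(\chi(0))$ in the time $\tau$. We get $\int_0^\varpi Z^\top\tilde C\delta\,d\tau=-c^\top\delta$. Hence every sensitivity satisfies

$$Z^\top s=\text{const}-\tau\,c^\top\delta/\varpi+O(|\delta|),$$

uniformly in $\tau$. It follows that $T|c^\top\delta|\lesssim\|s\|+|\delta|$.

By (2.2) and finite dimensionality, $\int|s|^2d\tau\gtrsim|\delta|^2$ over each period $[j\varpi,(j+1)\varpi]$. So $|\delta|\lesssim\|s\|$ for $T\ge\varpi$. Taking $s=s_c$ gives $T\,c^\top V_*c\lesssim(c^\top V_*c)^{1/2}$, which is the first bound.

*Step 2: an elementary expression on $\mathbb R^2$ that vanishes on the cycle vanishes identically.* We use the following theorem of Singer (1992). Suppose that a nonzero Liouvillian function of two variables is analytic near a solution arc of a planar polynomial system and vanishes on the arc. Then either the arc is algebraic, or the system has an integrating factor $\exp\int\Omega$, where $\Omega$ is a closed rational $1$-form.

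The first case is excluded by (G3). In the second case, $\Omega(G)=-\operatorname{div}G$. A polar curve of $\Omega$ is not invariant, by (G3). Near a generic point of it, choose coordinates in which $G=\partial_1$ and the curve is $\{u_1=0\}$. Write $\Omega=a\,du_1+b\,du_2$. Then $a=\Omega(G)$ is holomorphic, and so is $\partial_1b=\partial_2a$. Hence $b$ has no pole either.

Thus $\Omega$ is polynomial, and so exact. This makes the integral of $\operatorname{div}G$ over a period zero, contrary to (G1).

*Step 3: the columns of $Q$ do not generate $Z$.* Put

$$R(\tau)=\frac{d}{d\tau}Q(\chi)+\tilde B^\top Q(\chi).$$

Suppose that $R\beta\equiv0$. Then $Q(\chi)\beta=\lambda Z$ for some $\lambda$, so $G^\top Q\beta-\lambda$ vanishes on the cycle. By Step 2 it vanishes on the plane. The cycle encloses a zero of $G$, so $\lambda=0$. Now $Q\beta$ vanishes on the cycle, hence everywhere, and $\beta=0$. Therefore the average $\bar R$ of $R^\top R$ over a period is positive definite.

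*Step 4: the variance of $\psi$.* In (2.3) we have $\phi(t)=Q(\chi(Tt))v(t)$, where $v=W(J^\top)^{-1}c$. So

$$A^\top c=-TR(Tt)v-Q(\chi(Tt))v',\qquad |c|=\Big|\int_0^1C^\top\phi\Big|\lesssim T\|v\| .$$

The matrix $N(\tau)=\int_0^\tau(R^\top R-\bar R)$ is bounded. By integration by parts and (4.1),

$$\int_0^1|R(Tt)v|^2dt=\int_0^1v^\top\bar Rv\,dt-\frac2T\int_0^1v^\top N(Tt)v'\,dt\ge\big(\lambda_{\min}(\bar R)-O(\epsilon)\big)\|v\|^2 .$$

Also $\|Q(\chi(T\cdot))v'\|\lesssim\epsilon T\|v\|$. For small $\epsilon$ we conclude that $\|A^\top c\|\gtrsim T\|v\|\gtrsim|c|$. ∎

**Proof of Corollary 1.** The first row of $C$ is zero, so $\phi=(0,\varphi)^\top$ in (2.3). In the time $\tau$,

$$A^\top c=-T\big(\tilde B_{21}\varphi,\ d\varphi/d\tau+\tilde B_{22}\varphi\big)^\top .$$

On one period, variation of constants shows that $\varphi$ differs from a multiple of $\exp(-\int\tilde B_{22})$ by at most a constant times the $L^2$ norm of $d\varphi/d\tau+\tilde B_{22}\varphi$. The function $\tilde B_{21}=-2\theta_1\chi_1\chi_2-\theta_2$ is not identically zero, so adding the norm of $\tilde B_{21}\varphi$ controls that multiple. Hence, on each period,

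$$\int\varphi^2d\tau\lesssim\int\big\{(\tilde B_{21}\varphi)^2+(d\varphi/d\tau+\tilde B_{22}\varphi)^2\big\}d\tau .$$

Extend $\varphi$ by zero beyond $\tau=T$, where it vanishes, and sum over periods. This gives $\|A^\top c\|\gtrsim T\|\phi\|\gtrsim|c|$, uniformly in $w$ and $T$. The first bound of Theorem 5 completes the proof. ∎

## 7. Appendix

The first lemma is the usual projection identity for influence functions.

**Lemma 1.** *For $c\in\mathbb R^p$, the function $s_c=S\mathcal I^{-1}[I_p\ 0]^\top c$ is a sensitivity with direction $V_*c$, and $\|s_c\|^2=c^\top V_*c$. Every regular map satisfies*

$$c^\top V_\psi c-c^\top V_*c=\|A^\top c-s_c\|^2 .$$

*Proof.* The first two claims follow from the definitions. Differentiating $\psi(f_\gamma)=\theta$ gives $\int AS=[I_p\ 0]$. So the inner product of $A^\top c$ and $s_c$ is $c^\top V_*c$. Now expand the square. ∎

**Lemma 2.** *The influence function of an elementary map has entries that are elementary over $K_0$. That of a Liouvillian map has entries that are Liouvillian over $K_0$.*

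*Proof.* Let $\mathcal E$ be the ring of functions in the relevant class that are analytic on $[0,1]$. It is closed under differentiation and under substitution into elementary expressions, the trigonometric functions being written with complex exponentials and logarithms. In the Liouvillian case it is also closed under integration. Hence each $z_j(\cdot\,;f_0,\eta_0)$ belongs to $\mathcal E$.

Let $\dot z_j$ be the derivative of $z_j$ in $f$, at $(f_0,\eta_0)$ and in the direction $h$. We claim that for each $b\in\mathcal E$ there are $b_0,\dots,b_r\in\mathcal E^d$ such that

$$\int_0^1b\,\dot z_j=\sum_{i=0}^r\int_0^1b_i^\top h^{(i)}\quad\text{for all }h. \tag{7.1}$$

We use induction on $j$. Case (i) is immediate. In case (ii), the chain rule writes $\dot z_j$ as a combination of earlier $\dot z_i$. The coefficients lie in $\mathcal E$, because partial derivatives of elementary expressions are elementary expressions. In case (iii),

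$$\int_0^1b(t)\int_0^t\dot z_i(u)\,du\,dt=\int_0^1\Big(\int_u^1b\Big)\dot z_i(u)\,du .$$

This proves the claim.

By implicit differentiation of (2.4), each coordinate of the derivative of $\psi$ is a constant linear combination of the $\int_0^1\dot z_j$. So it has the form (7.1). Testing with smooth $h$ supported in $(0,1)$ identifies the corresponding row of $A$ as $\sum_i(-1)^ib_i^{(i)}$. ∎

We shall use the following fact about a derivation $D$ of a unique factorization domain containing $\mathbb Q$. It follows from the quotient rule.

(P) If $P$ is irreducible, $P\nmid DP$, and a fraction $g$ has a pole of order $l\ge1$ at $P$, then $Dg$ has a pole of order exactly $l+1$ at $P$.

We also use two classical theorems for differential fields $\mathbb C\subset K\subset\mathcal M$.

- *Ostrowski (1946).* If functions with derivatives in $K$ are algebraically dependent over $K$, then a nontrivial linear combination of them with complex coefficients lies in $K$.
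- *Liouville; see Rosenlicht (1972).* If $z$ is elementary over $K$ and $z'\in K$, then $z'=g_0'+\sum_ia_ig_i'/g_i$ for finitely many $g_i\in K$ and $a_i\in\mathbb C$.

**Lemma 3.** *In the setting of Theorem 2, write $f_0=(f_1,f_2)^\top$, and let $s$ be a sensitivity with direction $\delta$.*

*(i) The functions $f_1,f_2,\log f_1,t$ are algebraically independent over $\mathbb C$.*

*(ii) With $K=\mathbb C(f_1,f_2)$, we have $(c^\top\delta)\log f_1\in K+Ks_1+Ks_2$.*

*(iii) If $s$ is elementary over $K_0$, then $c^\top\delta=0$.*

*Proof.* Put $\tau=\theta_1t$, $x=\theta_4f_1/\theta_1$, $y=\theta_2f_2/\theta_1$, $\rho=\theta_3/\theta_1$ and $q=\log x$. With $D=d/d\tau$,

$$Dx=x(1-y),\qquad Dy=y(x-\rho),\qquad Dq=1-y .$$

The function $x+y-\rho\log x-\log y$ is conserved. The solution is positive, analytic and periodic on $\mathbb R$.

(i) We first show that the only irreducible invariant algebraic curves are the axes. On any other such curve, $D$ induces a nonzero derivation of the function field. The conservation law then gives the identity of differentials

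$$d(x+y)=\rho\,dx/x+dy/y .$$

On the smooth projective model of the curve, the right side has only simple poles. The left side has a multiple pole unless $x+y$ is constant. So $x+y$ is constant, and the identity reduces to $x=\rho y$. Then $x$ and $y$ are both constant, which is absurd.

It follows that the functions $x,y$ are algebraically independent, since otherwise the orbit would lie on an invariant curve. It also follows that no irreducible element of $\mathcal R_0=\mathbb C[x^{\pm1},y^{\pm1}]$ divides its derivative.

Suppose that $q,\tau$ are algebraically dependent over $\mathbb C(x,y)$. By Ostrowski's theorem, $Dg=a(1-y)+b$ for some $g\in\mathbb C(x,y)$ and $(a,b)\ne0$. By (P), $g\in\mathcal R_0$. Evaluation at the equilibrium $(\rho,1)$ gives $b=0$. Moreover,

$$D(x^iy^j)=x^iy^j\{i(1-y)+j(x-\rho)\}$$

has zero constant term for all integers $i,j$. So $a=0$. This contradiction proves (i).

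(ii) Let $u,v$ be the variations of $\log x,\log y$ at fixed $\tau$ that correspond to $s$. Explicitly,

$$u=\frac{s_1}{f_1}-\frac{\delta_1}{\theta_1}\tau(1-y)+\text{const},\qquad v=\frac{s_2}{f_2}-\frac{\delta_1}{\theta_1}\tau(x-\rho)+\text{const}.$$

The variation of $\rho$ is $\lambda=c^\top\delta$. Thus $Du=-yv$ and $Dv=xu-\lambda$. Differentiation shows that, for some constant $\mu$,

$$(x-\rho)u+(y-1)v=\lambda q+\mu. \tag{7.2}$$

The terms containing $\tau$ cancel on the left, and (ii) follows.

(iii) Let $\mathcal R=\mathcal R_0[q,\tau]$. No irreducible $P\in\mathcal R$ divides $DP$. Indeed, suppose that $DP=\Lambda P$. Comparing degrees in $(q,\tau)$ gives $\Lambda\in\mathcal R_0$. The coefficient $P_0$ of a monomial of top degree then satisfies $DP_0=\Lambda P_0$. So $P/P_0$ is constant and $P\in\mathcal R_0$, which was excluded above.

Put $z=u/(1-y)$. By (7.2),

$$Dz=\frac{y(\lambda q+\mu)}{(1-y)^2}. \tag{7.3}$$

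If $s$ is elementary over $K_0$, then $z$ is elementary over the fraction field of $\mathcal R$. Apply Liouville's theorem and factor the $g_i$. The units of $\mathcal R$ can be absorbed in $g_0$, because $Dx/x=Dq$ and $Dy/y=D(x+y-\rho q)$. We obtain

$$Dz=Dg_0+\sum_Pa_P\frac{DP}{P},$$

where the sum is over finitely many non-associated irreducibles of $\mathcal R$.

Compare poles with (7.3), using (P). At every $P$ other than $1-y$, the fraction $g_0$ has no pole, and hence $a_P=0$. At $1-y$, it has at most a simple pole.

The function $z-g_0$ is meromorphic near the whole real line, so its derivative has no residues there. The periodic orbit meets $y=1$, where $D(1-y)/(1-y)$ has a nonzero residue. So $a_{1-y}=0$ too.

Thus $z-g_0$ is constant. Hence $u\in\mathcal R$ and $v=-Du/y\in\mathcal R$. By (i), equation (7.2) is an identity in $\mathcal R$. Substituting $x=\rho$ and $y=1$ gives $\lambda q+\mu=0$ as a polynomial in $q$. So $\lambda=0$. ∎

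In the next two lemmas, $\mathbb L$ is any differential field of characteristic zero, and $g\in\mathbb L$ has $g'\neq0$. Extend the derivation to the polynomial ring $\mathbb L[x,y]$ by $Dx=y$ and $Dy=6x^2+g$. Give $x$ weight $2$ and $y$ weight $3$. The weight of a polynomial is the largest weight of its monomials. Lemma 4 is a quantitative form of the Kolchin–Kovacic argument for the first Painlevé equation; see Umemura (1990).

**Lemma 4.** *Let $E\in\mathbb L[x,y]$ have weight $\nu>0$, and let $\Lambda\in\mathbb L$. Then $DE-\Lambda E$ is nonzero and has weight at least $\nu-4$. Its weight is $\nu+1$ if $6\nmid\nu$. In particular, $E$ does not divide $DE$.*

*Proof.* The part $D_1=y\partial_x+6x^2\partial_y$ of $D$ raises weights by one, and $D-D_1$ does not raise them. Put $H_0=y^2/2-2x^3$. The monomials $x^l$ and $x^ly$ form a basis over $\mathbb L[H_0]$. The map $D_1$ is $\mathbb L[H_0]$-linear, with

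$$D_1x^l=lx^{l-1}y,\qquad D_1(x^ly)=(4l+6)x^{l+2}+2lH_0x^{l-1}.$$

Looking at the largest $l$ shows that

$$D_1R\in\mathbb L[H_0]+x\,\mathbb L[H_0]\quad\text{implies}\quad R\in\mathbb L[H_0]. \tag{7.4}$$

Suppose that $DE-\Lambda E$ has no component of weight $\nu+1$. By (7.4), the top component of $E$ is $aH_0^i$ with $a\neq0$, and $\nu=6i$. This proves the second claim.

Now suppose that all components of weight at least $\nu-4$ vanish. Put $H=H_0-gx$, so that $DH=-g'x$. Write $E=aH^i+R$, and let $R_j$ be the component of $R$ of weight $j$, for $j<\nu$. Then

$$DE-\Lambda E=(a'-\Lambda a)H^i-iag'xH^{i-1}+(D-\Lambda)R .$$

The component of weight $\nu$, together with (7.4), gives $R_{\nu-1}=0$ and $a'=\Lambda a$. The next three components give $R_{\nu-2}=R_{\nu-3}=R_{\nu-4}=0$ in turn. The component of weight $\nu-4$ then gives

$$D_1R_{\nu-5}=iag'xH_0^{i-1}\neq0,$$

contrary to (7.4).

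Finally, if $E$ divided $DE$, the quotient would have weight at most one and would lie in $\mathbb L$. We have just excluded this. ∎

**Lemma 5.** *If $z\in\mathbb L[x,y]$ and $D^2z-12xz=h\in\mathbb L$, then*

$$z=\alpha y+2\alpha'x,\qquad h=\alpha g'+4\alpha'g,$$

*where $\alpha\in\mathbb L$ and $\alpha''=0$. Suppose in addition that $\mathbb L\supset\mathbb C(t,e^{i\omega t})$ and that $g,h$ are complex linear combinations of $1$ and $\cos\omega t$. Then $z=0$.*

*Proof.* We have $\partial_xD=D\partial_x+12x\partial_y$ and $\partial_yD=D\partial_y+\partial_x$. These give

$$D(\partial_xz+\partial_yDz)=\partial_y(D^2z-12xz)=0 .$$

By Lemma 4, $\partial_xz+\partial_yDz=5b$ for some $b\in\mathbb L$ with $b'=0$. So there is $E\in\mathbb L[x,y]$ with

$$\partial_yE=z-2bx,\qquad\partial_xE=3by-Dz .$$

The same commutation rules give $\partial_yDE=by$ and $\partial_xDE=3bg-h-6bx^2$. Hence $DE$ has weight at most $6$. By Lemma 4, so does $E$. Therefore $z=\alpha y+\beta x+\beta_0$, with coefficients in $\mathbb L$.

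Direct computation now gives

$$D^2z-12xz=(12\alpha'-6\beta)x^2+(\alpha''+2\beta')y+(\beta''-12\beta_0)x+\alpha g'+(2\alpha'+\beta)g+\beta_0'' .$$

So $\beta=2\alpha'$, $\alpha''=0$ and $\beta_0=0$, which is the first claim.

For the second, write $\alpha=a_0+a_1t$ with constants $a_0,a_1$ of $\mathbb L$. The functions $1,\cos\omega t,\sin\omega t,t\sin\omega t$ have nonzero Wronskian, so they are linearly independent over those constants. Since $g'$ is a nonzero multiple of $\sin\omega t$, we get $a_0=a_1=0$. ∎

The first half of the next proof is a version, for periodic $g$, of the irreducibility theorem of Nishioka (1993) for $g=t$. The second half is Liouville's method of descent (Ritt, 1948); see also Davenport and Singer (1986).

**Lemma 6.** *Let $\mathbb L$ be the algebraic closure of $\mathbb C(t,e^{i\omega t})$. Let $x\in\mathcal M$ solve (6.2) with $\theta_2\theta_3\ne0$, and suppose that $x$ and $y=x'$ are algebraically independent over $\mathbb L$. If $z$ is Liouvillian over $\mathbb C(t,e^{i\omega t},x,y)$ and $z''-12xz=h\in\mathbb L$, then $z\in\mathbb L[x,y]$.*

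*Proof.* We work in an algebraic closure of $\mathcal M$, and put $K=\mathbb L(x,y)$.

*Step 1: the Riccati equation $\lambda'+\lambda^2=12x$ has no solution algebraic over $K$.* Suppose that $\lambda$ is such a solution. Homogenize its minimal polynomial and clear denominators. This gives an irreducible $P\in\mathbb L[x,y,u,v]$, homogeneous of degree $j\geq1$ in $(u,v)$, that vanishes at $(u,v)=(1,\lambda)$.

Extend $D$ by $Du=v$ and $Dv=12xu$. The Riccati equation and Euler's identity show that $DP$ also vanishes at $(1,\lambda)$. By Gauss's lemma, $DP=\Lambda P$ with $\Lambda\in\mathbb L[x,y]$. Giving $u,v$ the weights $2,3$ shows that $\Lambda\in\mathbb L$.

Suppose that $j\ge2$, and let $\Delta\ne0$ be the discriminant of the binary form $P$. The discriminant is invariant under $SL_2$ and homogeneous of degree $2j-2$ in the coefficients. The linear field $v\partial_u+12xu\partial_v$ has trace zero. Therefore $D\Delta=(2j-2)\Lambda\Delta$, and Lemma 4 gives $\Delta\in\mathbb L\setminus\{0\}$.

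So $P$ has $j$ distinct projective roots over every point $(x,y)$. The irreducible hypersurface $\{P=0\}\subset\mathbb A^2\times\mathbb P^1$ is then a connected finite étale cover of $\mathbb A^2$ of degree $j$. This is impossible, because the affine plane over an algebraically closed field of characteristic zero is simply connected.

Hence $P=av-bu$ with $a,b\in\mathbb L[x,y]$. The equation $DP=\Lambda P$ reads

$$b=(D-\Lambda)a,\qquad(D-\Lambda)b=12xa .$$

Adjoin to $\mathbb L$ an indeterminate $e$ with $e'=-\Lambda e$. Then $D^2(ea)=12x\,ea$. Lemma 5 over $\mathbb L(e)$ gives $a=0$, and so $P=0$. This contradiction completes Step 1.

*Step 2: descent.* There is a tower $\overline K=K_1\subset\dots\subset K_N$ with $z\in K_N$, in which $K_{i+1}$ is the algebraic closure of $K_i(\vartheta)$. Here $\vartheta$ is transcendental over $K_i$, and $\vartheta'$ or $\vartheta'/\vartheta$ lies in $K_i$.

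Expand the elements of $K_{i+1}$ as Puiseux series over $K_i$ in decreasing powers of $\vartheta$, and call the leading exponent the degree. Differentiation acts termwise and does not raise the degree. On series of degree at most zero, taking the coefficient of $\vartheta^0$ is a ring homomorphism that commutes with differentiation.

A solution of the Riccati equation in $K_{i+1}$ has degree at most zero, since otherwise $\lambda^2$ would dominate. Its constant coefficient is then a solution in $K_i$. By Step 1 and induction, no $K_i$ contains a solution. Consequently, no $K_i$ contains a nonzero solution of $u''=12xu$.

Let $z\in K_{i+1}$ have leading term $a\vartheta^\ell$. If $\ell>0$, comparing the coefficients of $\vartheta^\ell$ produces a nonzero solution of $u''=12xu$. This solution is $a$ when $\vartheta'\in K_i$, and $a\vartheta^\ell$ when $\vartheta'/\vartheta\in K_i$. So $\ell\le0$. The constant coefficient $z_0$ then solves the same equation as $z$, which forces $z=z_0\in K_i$.

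Repeating the argument gives $z\in\overline K$. The conjugates of $z$ over $K$ solve the same equation, so they coincide and $z\in K$. Finally, by Lemma 4 and (P), a pole of $z$ of order $l$ would give $z''-12xz$ a pole of order $l+2$. Hence $z\in\mathbb L[x,y]$. ∎
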